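# Exact Lifting of Fixed Charge Cover Inequalities for Lower Semicontinuous Piecewise Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vielma, Keha and Nemhauser introduced a cover inequality and a flow cover inequality for one row of the SOS2 model with fixed charges, and left open how to lift them with respect to the remaining variables. We determine all such liftings of both inequalities under the original hypotheses. The valid lifting coefficients form a Cartesian product of polyhedra, one for each piecewise linear function, and each factor is described by a linear number of explicit constraints. This holds although the lifting function of the cover inequality need not be superadditive. Under explicit conditions on the breakpoints, the facet-defining liftings are exactly the vertices of the product. We also show that two natural extensions of the cover result are computationally hard. Finally, we extend the cover inequality to arbitrary choices of breakpoints with positive residual demand. For a single row and nonnegative costs the extended family has integrality gap at most 2, while the gap of the original family can grow linearly with the number of functions.

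*Key words:* Piecewise Linear Optimization, Fixed Charges, Lifting, Facets

## 1 Introduction

This paper concerns cutting planes for the problem

$$
\min\Big\{\sum_{j\in N}f_j(x_j)\;:\;Gx\le g,\ \ 0\le x\le \bar x\Big\},
$$

in which $N=\{1,\dots,n\}$ and each $f_j$ is piecewise linear and lower semicontinuous.

For continuous costs, Keha, de Farias and Nemhauser [9] derived cuts from single rows of the SOS2 formulation. Vielma, Keha and Nemhauser [11] allowed discontinuities and proved two inequalities that involve the fixed charge variables: a flow cover inequality [11, Theorem 1] and, as their main result, a cover inequality [11, Theorem 2]. Both are only partly lifted. It is left open in [11] how to finish lifting the first, and whether the remaining binary variables can be lifted into the second in closed form.

We answer both questions by describing every lifting of each inequality, for binary and continuous variables together. No hypothesis beyond those of [11] is needed for this. With further conditions on the breakpoints we also determine which liftings define facets.

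The usual route to sequence independent lifting is a superadditive lifting function [7,12]. Our auxiliary function $\Phi$ is the one known from flow covers and knapsacks with a continuous variable [6,10]. Superadditive approximations have also been developed for disjoint cardinality constraints [13] and for flow covers with generalized upper bounds [1], where they are exact under additional requirements. For the cover inequality of [11], however, the exact lifting functions differ from one $x_j$ to another and need not be superadditive. We show that lifting is independent across the $x_j$ nonetheless. Zhao and de Farias [14] give further facets of the piecewise linear knapsack polytope, also with semi-continuous variables. Individual members of our families may coincide with inequalities in [1,14]. Our claim of novelty concerns the complete description of the liftings.

Section 2 recalls the model and the two inequalities. Section 3 proves the lifting and facet theorems in a setting that contains both. Section 4 applies them to the inequalities of [11] and gives two hardness results. Section 5 bounds the integrality gap of the extended family.

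## 2 SOS2 model and fixed charge inequalities

Each *item* $j\in N$ has breakpoints $a_j^{l_j}\le\dots\le a_j^{T_j}$, indexed by consecutive integers. Repeated breakpoints model discontinuities. A *position* of item $j$ is a nonnegative vector $\lambda_j=(\lambda_j^k)_k$ that sums to one and whose support is one index or two adjacent indices. Let $X$ be the set of all $\lambda=(\lambda_j)_{j\in N}$ that consist of positions and satisfy

$$
\sum_{j\in N}\sum_k a_j^k\lambda_j^k\ge b, \tag{1}
$$

and let $P=\operatorname{conv}(X)$. A row of type $\le$ takes this form after negating it and reversing the order of the breakpoints.

In the fixed charge model of [11] the breakpoints are

$$
0=a_j^{-1}=a_j^0<a_j^1\le\dots\le a_j^T .
$$

Our $\lambda_j^{-1}$ and $\lambda_j^0$ are the variables $\underline\lambda_j^0$ and $\overline\lambda_j^0$ of [11]. The first is binary and equals one when the charge is not paid. This requirement does not change the convex hull, since $a_j^{-1}=a_j^0$. We write $S^\ge$ for the feasible set with row (1), and $S$ for the one with the opposite inequality.

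### 2.1 Cover Inequalities

Partition $N$ into $C$ and $R$, and choose $1\le k_j<T$ for $j\in R$ so that

$$
\rho=b-\sum_{j\in R}a_j^{k_j}>0,\qquad a_j^T\ge\rho\quad(j\in C),\qquad a_j^{k_j+1}-a_j^{k_j}\ge\rho\quad(j\in R). \tag{2}
$$

The last two requirements are the *minimality conditions*. Theorem 2 of [11] states that

$$
\sum_{j\in C}\lambda_j^{-1}-\sum_{j\in R}\Big[\frac{a_j^{k_j+1}-a_j^{k_j}}{\rho}\,\lambda_j^{k_j+1}+\sum_{k\ge k_j+2}\lambda_j^k\Big]\le |C|-1 \tag{3}
$$

is valid for $S^\ge$. The variables $\lambda_j^k$ with $j\in R$ and $k<k_j$ have not been lifted.

### 2.2 Flow Cover Inequalities

Choose $C\subseteq N$ and $k_j\ge1$ for $j\in C$ with $\Delta=\sum_{j\in C}a_j^{k_j}-b>0$. Theorem 1 of [11] states that

$$
\sum_{j\in C}\Big[\sum_{k\ge1}\min\{a_j^k,a_j^{k_j}\}\lambda_j^k+(a_j^{k_j}-\Delta)^+\lambda_j^{-1}\Big]\le b \tag{4}
$$

is valid for $S$. Here neither the items outside $C$ nor the variables with $k>k_j$ have been lifted exactly.

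## 3 Exact lifting in the general model

### 3.1 Seed Inequalities

Fix an index $k_j$ for every item so that $\rho=b-\sum_{j\in N}a_j^{k_j}>0$. Put

$$
t_j^k=a_j^k-a_j^{k_j},\qquad u_j=t_j^{T_j},\qquad u(U)=\sum_{j\in U}u_j .
$$

Writing scalar products by juxtaposition, (1) becomes $\sum_j t_j\lambda_j\ge\rho$.

A variable $\lambda_j^k$ is *upper* if $k>k_j$ and *lower* if $k<k_j$. A position is *upper* if its lower variables vanish and *lower* if its upper variables vanish. Every position is of at least one of these kinds. The unit vectors at $k_j$ and $T_j$ are the *base* and the *top* of item $j$.

Item $j$ is *long* if $u_j\ge\rho$. We let $m_j=\min\{k:t_j^k\ge\rho\}$ for long items and $m_j=T_j$ for the others.

A *seed* is an inequality

$$
\sum_{j\in N}c_j\lambda_j\ge\rho \tag{5}
$$

in the upper variables, together with a set $L$ of long items, such that:

- for $j\notin L$, $c_j^k=t_j^k$ for all $k>k_j$;
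- for $j\in L$, $c_j^{T_j}=\rho$, and $c_j\lambda_j\ge\min\{t_j\lambda_j,\rho\}$ at every upper position.

Item $j$ is a *ramp item* if $c_j^k=t_j^k$ for $k_j<k\le m_j$. In particular, all items outside $L$ are ramp items. An item of $L$ is a *jump item* if $t_j^{k_j+1}=0$ and $c_j^k=\rho$ for all $k>k_j$.

We use two standard choices of coefficients. They extend the two ways in which [9] treats the segment containing the residual.

- *Type I:* $c_j^k=t_j^k$ for $k_j<k\le m_j$, and $c_j^k=\rho$ for $k>m_j$. This is a ramp item, and we put it in $L$ if $m_j<T_j$.
- *Type II*, for a long item with $m_j\ge k_j+2$: $c_j^k=t_j^k$ for $k_j<k\le m_j-2$, and $c_j^k=\rho$ for $k\ge m_j-1$. We put this item in $L$.

A *lifting* of (5) is an inequality

$$
\sum_{j\in N}c_j\lambda_j-\sum_{j\in N}\pi_j\lambda_j\ge\rho, \tag{6}
$$

where $\pi_j$ is supported on the lower variables of item $j$.

### 3.2 Lifting Functions

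For $U\subseteq N$ and $z\ge0$ let

$$
\Psi_U(z)=\min\Big\{\sum_{i\in U}c_i\lambda_i-\rho\;:\;\sum_{i\in U}t_i\lambda_i\ge\rho+z,\ \ \lambda_i\text{ an upper position for all }i\in U\Big\}. \tag{7}
$$

This is finite exactly when $z\le u(U)-\rho$. It is nondecreasing in $z$ and nonincreasing in $U$.

Let $p=|L\cap U|$. List the numbers $u_i$, $i\in L\cap U$, in nonincreasing order and append infinitely many copies of $\rho$. Let $\mu_h=\mu_h(U)$ be the sum of the first $h$ terms, and define

$$
\varphi_h(z)=(h-1)\rho+(z+\rho-\mu_h)^+,\qquad \Phi_U(z)=\min_{h\ge0}\varphi_h(z). \tag{8}
$$

The next lemma is essentially known [6,10]. We include a proof for completeness.

**Lemma 1** *The minimum in (8) is attained at $h(z)=\min\{p,\min\{h:\mu_h>z\}\}$. The function $\Phi_U$ is superadditive, nondecreasing in $z$ and nonincreasing in $U$, and $\Phi_U(0)=0$.*

**PROOF.** Let $\psi_r(z)=r\rho-(\mu_r-z)^+$ for $r\ge0$. If $r<h$ then $\psi_r\le(h-1)\rho\le\varphi_h$. If $r\ge h$ then

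$$
\psi_r(z)\le r\rho-\mu_r+z\le h\rho-\mu_h+z\le\varphi_h(z).
$$

When $\mu_{h-1}\le z<\mu_h$ we have $\varphi_h(z)=\max\{\psi_{h-1}(z),\psi_h(z)\}$. Hence this $h$ attains the minimum, and $\Phi_U=\max_r\psi_r$. If this $h$ exceeds $p$, then $\varphi_h(z)=p\rho+z-\mu_p=\varphi_p(z)$.

From $\mu_{r+h}\le\mu_r+\mu_h$ we get $\psi_{r+h}(z+z')\ge\psi_r(z)+\psi_h(z')$, which gives superadditivity. Finally, $\Phi_U(0)=\varphi_1(0)=0$, and enlarging $U$ cannot decrease any $\mu_h$. ∎

**Lemma 2** *Let $z\ge0$.*

(i) *$\Psi_U(z)\ge\Phi_U(z)$.*

(ii) *If $i\notin U$ is a long ramp item and $z\le u(U)+u_i-\rho$, then $\Psi_{U\cup\{i\}}(z)\le\Phi_U(z)$.*

(iii) *If all items of $U$ are ramp items and $z\le u(U)-\rho$, then $\Psi_U(z)=\Phi_U(z)$.*

**PROOF.** For a feasible solution of (7), let $H=\{i\in L\cap U:c_i\lambda_i\ge\rho\}$. Every other item of $U$ has $c_i\lambda_i\ge t_i\lambda_i\ge0$. Therefore

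$$
\sum_{i\in U}c_i\lambda_i-\rho\ \ge\ (|H|-1)\rho+(z+\rho-u(H))^+\ \ge\ \varphi_{|H|}(z), \tag{9}
$$

which proves (i).

For every $e\in[0,u_i]$, a ramp item $i$ has an upper position with $t_i\lambda_i\ge e\ge c_i\lambda_i$. Indeed, if $i\notin L$ or $e\le t_i^{m_i}$, there is one with $t_i\lambda_i=c_i\lambda_i=e$. Otherwise $i\in L$ and $e>\rho$, and the top will do.

This gives the following construction. Put the first $h\le p$ items of $L\cap U$ at their tops, and let $I$ be a set of other ramp items with $u(I)\ge z+\rho-\mu_h$. Let $I$ supply the amount $(z+\rho-\mu_h)^+$, and leave all remaining items at their bases. The objective value in (7) is then at most $\varphi_h(z)$.

Take $h=h(z)$. If $h=p$, use $I=(U\setminus L)\cup\{i\}$ for (ii) and $I=U\setminus L$ for (iii). If $h<p$, then $z+\rho-\mu_h<\rho$, so one long ramp item suffices. Use item $i$ for (ii) and the last item of $L\cap U$ for (iii). ∎

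**Proposition 1** *Suppose that every item of $U$ is a ramp item or a jump item. Let $s=u(U\setminus L)$, and let $i^*$ minimize $u_i$ over the ramp items of $L\cap U$. Then for $0\le z\le u(U)-\rho$,*

$$
\Psi_U(z)=\min\Big\{\Phi_{U\setminus\{i^*\}}(z),\ \min\{\varphi_h(z):0\le h\le p,\ z+\rho\le\mu_h+s\}\Big\}. \tag{10}
$$

*Here $\varphi_h$, $\mu_h$ and $p$ refer to $U$, and the first term is omitted if $i^*$ does not exist.*

**PROOF.** The first term bounds $\Psi_U(z)$ from above by Lemma 2(ii). The second does so by the construction in that proof with $I=U\setminus L$.

Conversely, take an optimal solution of (7), define $H$ as in (9), and let $h=|H|$. If some ramp item $i\in L\cap U$ is not in $H$, then

$$
u(H)\le\mu_h(U\setminus\{i\})\le\mu_h(U\setminus\{i^*\}),
$$

and the first inequality of (9) gives $\Psi_U(z)\ge\Phi_{U\setminus\{i^*\}}(z)$.

Otherwise each $i\in(L\cap U)\setminus H$ is a jump item with $c_i\lambda_i<\rho$. This forces $\lambda_i^{k_i}>0$ and hence $t_i\lambda_i=0$. So $z+\rho\le\mu_h+s$, and (9) bounds $\Psi_U(z)$ from below by the second term. ∎

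### 3.3 Lifted Inequalities

The coefficients that are valid when item $j$ is lifted alone form the set

$$
Q_j=\{\pi_j:\ \pi_j\lambda_j\le\Psi_{N\setminus\{j\}}(-t_j\lambda_j)\ \text{ at every lower position }\lambda_j\}.
$$

Our main result says that these choices can be combined freely.

**Theorem 1** *Let (5) be a seed.*

(a) *If $\pi_j\lambda_j\le\Phi_{N\setminus\{j\}}(-t_j\lambda_j)$ at every lower position of every item, then (6) is valid for $P$. In particular, (5) is valid.*

(b) *Suppose that one of the following holds:*

- (H1) *every item that has a lower variable is a long ramp item;*
- (H2) *every item is a ramp item.*

*Then (6) is valid for $P$ if and only if $\pi_j\in Q_j$ for every $j\in N$.*

**PROOF.** Let $\lambda\in X$, let $D$ be the set of items whose position is not upper, and let $U=N\setminus D$. Put $z_j=-t_j\lambda_j\ge0$ for $j\in D$, and $z=\sum_{j\in D}z_j$. The positions of the items in $U$ are feasible in (7). Hence $z\le u(U)-\rho$ and, by Lemmas 1 and 2(i),

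$$
\sum_{i\in N}c_i\lambda_i-\rho\ \ge\ \Psi_U(z)\ \ge\ \Phi_U(z)\ \ge\ \sum_{j\in D}\Phi_U(z_j). \tag{11}
$$

Since $\Phi_U\ge\Phi_{N\setminus\{j\}}$ for $j\in D$, part (a) follows.

The condition in (b) is necessary, because a lower position of $j$ together with an optimal solution of (7) for $N\setminus\{j\}$ is a point of $X$.

For sufficiency, let $\pi_j\in Q_j$ for all $j$. If $D=\emptyset$, then (11) gives (6). If $D=\{j\}$, the first inequality of (11) gives (6). For $|D|\ge2$ it is enough to prove

$$
\Psi_{N\setminus\{j\}}(z_j)\le\Phi_U(z_j)\qquad\forall j\in D .
$$

Under (H2) this follows from $U\subseteq N\setminus\{j\}$ and Lemma 2(iii). Under (H1), choose $i\in D\setminus\{j\}$. This is a long ramp item outside $U$, so Lemma 2(ii) gives

$$
\Psi_{N\setminus\{j\}}(z_j)\le\Psi_{U\cup\{i\}}(z_j)\le\Phi_U(z_j).\qquad∎
$$

The last step explains why the exact functions need not be superadditive. The function for item $j$ is computed with the ramp of item $i$ available, and that ramp is lost when both items move below their bases.

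A lower variable may vanish on all of $X$. Such variables occupy the first indices of their item and can be deleted. We say that $X$ is *reduced* if there are none.

**Proposition 2** *Suppose that every item is a ramp item or a jump item, and fix $j$. Put $U=N\setminus\{j\}$ and $z^k=-t_j^k$. In the notation of Proposition 1, let $Z$ consist of the numbers*

$$
\mu_h(U)-\rho,\qquad \mu_h(U)+s-\rho,\qquad \mu_h(U\setminus\{i^*\})-\rho\qquad(0\le h\le p),
$$

*the last kind being omitted if $i^*$ does not exist. With $\pi_j^{k_j}=0$, the set $Q_j$ is described by the following constraints for $k<k_j$:*

$$
\pi_j^k\le\Psi_U(z^k), \tag{12}
$$

$$
\frac{z^k-z}{z^k-z^{k+1}}\,\pi_j^{k+1}+\frac{z-z^{k+1}}{z^k-z^{k+1}}\,\pi_j^k\le\Psi_U(z)\qquad\forall z\in Z\cap(z^{k+1},z^k). \tag{13}
$$

*If $X$ is reduced, a nonnegative vertex of $Q_j$ is obtained as follows. For $k=k_j-1,k_j-2,\dots$, give $\pi_j^k$ the largest value allowed by (12) and (13) for that $k$.*

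**PROOF.** The constraints are clearly necessary, and (12) suffices on segments of length zero. By (10) and Lemma 1, $\Psi_U$ is a minimum of functions that equal $\alpha+(z-\beta)^+$ for $z\le\gamma$ and $+\infty$ for $z>\gamma$, with $\beta,\gamma\in Z$. An affine function lies below such a function on a segment if it does so at the endpoints, and at $\beta$ and $\gamma$ when these belong to the segment. This proves sufficiency.

Suppose that $X$ is reduced, and note that $u(U)-\rho\in Z$. For each $k<k_j$, either $z^k\le u(U)-\rho$ or $u(U)-\rho\in(z^{k+1},z^k)$. So every step of the recursion gives a finite value. Since $\Psi_U$ is nonnegative and nondecreasing, the value $\pi_j^k=\pi_j^{k+1}$ is always allowed, and the result is nonnegative. The constraints made tight by the recursion form a nonsingular triangular system. ∎

There are at most $3n+k_j-l_j$ constraints, each with at most two variables. Under the hypotheses of Theorem 1(b) and Proposition 2, the liftings of a given seed can therefore be separated exactly with one small linear program per item.

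### 3.4 Facets

**Theorem 2** *Let $X$ be reduced, and let (5) be a seed that satisfies (H1) or (H2). Suppose that every item is of type I or II, with $t_j^{m_j}>\rho$ for those of type II. Let $W$ be the set of type I items with $u_j>0$, and assume one of the following:*

- (F1) *$W\ne\emptyset$, $t_j^{k_j+1}\ge\rho$ for all $j\in W$, and at least two items are long;*
- (F2) *$|W|\ge3$ and $u(W\setminus\{j\})>\rho$ for all $j\in W$.*

*Then (6) defines a facet of $P$ if and only if $\pi_j$ is a vertex of $Q_j$ for every $j$.*

**PROOF.** Eliminate the variables $\lambda_j^{k_j}$ by the convexity equations. Let $E$ be the set of points of $X$ that have only upper positions and satisfy (5) at equality. We first show that $E$ spans the space of upper variables. Let $\gamma=(\gamma_j)$ be a vector in that space orthogonal to $E$. In the points used below, items that are not mentioned are at their bases.

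We claim that $\gamma_j^k=0$ for $j\in W$ and $k\le m_j$. Under (F1) we have $m_j=k_j+1$, and the position on the first upper segment with $t_j\lambda_j=\rho$ proves the claim.

Under (F2), call an upper position of $j\in W$ *initial* if it is supported on $k\le m_j$ and $t_j\lambda_j<\rho$. At such positions $c_j\lambda_j=t_j\lambda_j$, and these values fill a nondegenerate interval $J_j$. Fix $j\in W$ and $\tau\in J_j$. By (F2), the set $W\setminus\{j\}$ has at least two items and

$$
\sum_{i\in W\setminus\{j\}}\min\{u_i,\rho\}>\rho .
$$

So we can choose numbers $\tau_i\in(0,\min\{u_i,\rho\})$, $i\in W\setminus\{j\}$, that sum to $\rho-\tau$ and such that no $\tau_i$ equals any $t_i^k$. Place each such $i$ at the initial position with value $\tau_i$.

Every initial position of $j$ with value close to $\tau$ now extends to a point of $E$, by moving any one of these items $i$ inside its segment. Thus, near $\tau$, the quantity $\gamma_j\lambda_j$ is an affine function of $t_j\lambda_j$, and its slope equals that of item $i$ at $\tau_i$. Since $J_j$ is an interval and $\gamma_j\lambda_j=0$ at the base, we get $\gamma_j\lambda_j=\theta_j\,t_j\lambda_j$ at all initial positions. Moreover, all $\theta_j$ have a common value $\theta$.

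Evaluating $\gamma$ at any of the points just constructed gives $\theta\rho=0$. The initial positions span the upper variables with $k\le m_j$, so the claim follows.

Each remaining upper variable $\lambda_j^k$ falls into one of three cases.

1. If $t_j^k\ge\rho=c_j^k$, the unit vector at $k$ gives a point of $E$.
2. If $j$ is of type II and $k=m_j-1$, the position with $t_j\lambda_j=\rho$ gives a point of $E$. It has $\lambda_j^k>0$ because $t_j^{m_j}>\rho$, and $\gamma_j^{m_j}=0$ by case 1.
3. If $j\notin W$ and $c_j^k=t_j^k<\rho$, take the unit vector at $k$. Let the items $i\in W$ supply exactly $\rho-t_j^k$, using indices up to $m_i$. This gives a point of $E$.

In each case $\gamma_j^k=0$. Hence $\gamma=0$.

The point with all items at their tops is feasible and satisfies (5) strictly. Together with $E$ it affinely spans the space of upper variables. Since $X$ is reduced, each lower variable is the first positive variable of its item at some feasible point whose other items are at their tops. These points form a triangular system in the lower variables, so $P$ is full-dimensional.

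As $\rho\ne0$, a valid inequality (6) defines a facet exactly when its tight points span the whole space. They include $E$, so this happens exactly when their projections span the space of lower variables. That is the condition for $\pi$ to be a vertex of the polyhedron of all valid liftings. By Theorem 1(b) this polyhedron is $\prod_jQ_j$. ∎

## 4 Lifting the Fixed Charge Inequalities

### 4.1 Lifted Cover Inequalities

Assume (2) and put $k_j=-1$ for $j\in C$. After multiplication by $\rho$, inequality (3) is a seed. The items of $C$ are jump items, those of $R$ are long items of type I, and

$$
L=C\cup\{j\in R:k_j\le T-2\}.
$$

Only the items of $R$ have lower variables, so (H1) holds. Write $A(\lambda)$ for the left side of (3).

**Corollary 1** *Assume (2).*

(i) *The inequality*

$$
A(\lambda)+\frac1\rho\sum_{j\in R}\sum_{k<k_j}\pi_j^k\lambda_j^k\le|C|-1 \tag{14}
$$

*is valid for $S^\ge$ if and only if (12) and (13) hold for every $j\in R$. In particular, $A(\lambda)+\sum_{j\in R}\beta_j\lambda_j^{-1}\le|C|-1$ is valid if and only if*

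$$
\beta_j\le\frac1\rho\,\Psi_{N\setminus\{j\}}(a_j^{k_j})\qquad\forall j\in R,
$$

*where $\Psi$ is given by (10).*

*Suppose also that $R\neq\emptyset$ and $\sum_{i\ne j}a_i^T\ge b$ for all $j\in N$.*

(ii) *If $a_j^1>\rho$ for all $j\in C$, then (14) defines a facet of $\operatorname{conv}(S^\ge)$ if and only if each $\pi_j$ is a vertex of $Q_j$.*

(iii) *Inequality (3) itself defines a facet if and only if $a_j^1>\rho$ for all $j\in C$ and, for each $j\in R$, some $i\in L\setminus\{j\}$ has $u_i\ge a_j^{k_j}+\rho$.*

**PROOF.** Part (i) follows from Theorem 1(b) and Proposition 2. Since $a_j^{-1}=a_j^0$, the coefficient $\pi_j^{-1}$ occurs only in its constraint (12).

The additional assumption makes every unit vector of every item feasible when the other items are at their tops. So $X$ is reduced, $P$ has the dimension of the product of simplices, and $n\ge2$. In (ii) the items of $C$ are of type II and (F1) holds, so Theorem 2 applies.

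For (iii), suppose first that $a_j^1\le\rho$ for some $j\in C$. A point of $S^\ge$ with $\lambda_j^0>0$ has $c_j\lambda_j=\rho$ and $t_j\lambda_j<\rho$. Some other item then has $t_i\lambda_i>0$ and hence $c_i\lambda_i>0$, so the point is not tight. The face of (3) thus lies in the different hyperplane $\lambda_j^0=0$, and is not a facet.

In the remaining case (ii) applies. If $\Psi_{N\setminus\{j\}}(a_j^{k_j})=0$, all constraints (12) are tight at $\pi_j=0$, which is then a vertex. Otherwise $\pi_j^{-1}$ can move in both directions, and $0$ is not a vertex. Finally, for $z>0$, Lemma 2(i) shows that $\Psi_U(z)=0$ requires $\mu_1(U)\ge z+\rho$. Conversely, in that case one item at its top attains the value zero. ∎

**Example.** Let $T=3$, $b=22$, $C=\{1,2,3\}$ and $R=\{4,5\}$. The positive breakpoints are $(6,8,10)$ in $C$ and $(9,13,21)$ in $R$. Take $k_4=k_5=1$, so that $\rho=4$. Formula (10) shows that $\Psi_{N\setminus\{4\}}$ vanishes on $[0,8]$ and that

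$$
\Psi_{N\setminus\{4\}}(9)=3,\qquad \Psi_{N\setminus\{4\}}(18)=4 .
$$

This function is not superadditive. Nevertheless both binary variables receive their individually best coefficient, and the unique facet of the form (14) is

$$
\sum_{j=1}^3\lambda_j^{-1}+\sum_{j=4}^5\Big(\tfrac34\lambda_j^{-1}-\lambda_j^2-\lambda_j^3\Big)\le2 .
$$

Since $\Psi_N(9)=1$, any lower approximation of the ordinary lifting function $\Psi_N$ gives at most $1/4$ in place of $3/4$.

### 4.2 Lifted Flow Cover Inequalities

For (4), put $k_j=-1$ for $j\notin C$ and reverse the row. We keep the original indices, so the lower variables are now those with $k>k_j$. We have $\rho=\Delta$ and $u_j=a_j^{k_j}$.

By the convexity equations, the left side $A'(\lambda)$ of (4) equals $b+\Delta-\sum_{j\in C}c_j\lambda_j$, where

$$
c_j^k=a_j^{k_j}-a_j^k\quad(0\le k<k_j),\qquad c_j^{-1}=\min\{a_j^{k_j},\Delta\}.
$$

So (4) is a seed with $L=\{j\in C:a_j^{k_j}\ge\Delta\}$, and it satisfies (H2). Theorem 1(b) and Lemma 2(iii) give the following.

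**Corollary 2** *The inequality*

$$
A'(\lambda)+\sum_{j\in N}\sum_{k>k_j}\pi_j^k\lambda_j^k\le b \tag{15}
$$

*is valid for $S$ if and only if, for every $j\in N$,*

$$
\sum_{k>k_j}\pi_j^k\lambda_j^k\le\Phi_{C\setminus\{j\}}(a_j\lambda_j-a_j^{k_j})
$$

*at every position supported on $k\ge k_j$ with $a_j\lambda_j\le b$.*

Proposition 2 turns this condition into a finite system. The seed can also be strengthened by passing to type I coefficients, which changes neither $L$ nor the sets $Q_j$. If $|C|\ge3$ and $a_j^{k_j}<b$ for all $j\in C$, then (F2) holds. In that case, once the variables that vanish on $S$ are deleted, the recursion of Proposition 2 produces in polynomial time a facet that dominates (4).

### 4.3 Limits of Exact Lifting

Two extensions of Corollary 1 suggest themselves. One is to allow $k_j=T$ in $R$, so that these items are no longer long. The other is to strengthen the items of $C$ to type II when $a_j^1<\rho$. In the second case Theorem 1(b) still applies, but (10) does not. Part (i) below is close to the hardness of recognizing valid lifted covers for 0-1 knapsacks [8].

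**Proposition 3** (i) *If $k_j=T$ is allowed for $j\in R$, it is coNP-hard to decide whether a given lifting of the binary variables into (3) is valid.*

(ii) *If (2) holds and the items of $C$ are given type II coefficients, it is NP-hard to compute the largest valid coefficient of one binary variable.*

**PROOF.** (i) Take a subset sum instance [5] with positive integers $w_j$, $j\in R$, and target $B\ge2$. Let $T=1$, $C=\{1,2\}$, $a_1^1=a_2^1=B$, $a_j^1=w_j$ for $j\in R$, and $b=B+w(R)$. Consider

$$
\lambda_1^{-1}+\lambda_2^{-1}+\sum_{j\in R}\frac{w_j}{B-1}\,\lambda_j^{-1}\le1 .
$$

Let $D=\{j\in R:\lambda_j^{-1}=1\}$. Feasible points with $D=\emptyset$ satisfy the inequality. A nonempty $D$ occurs at a feasible point exactly when $w(D)\le B$, and it forces $\lambda_1^{-1}=\lambda_2^{-1}=0$. So the inequality is invalid exactly when $w(D)=B$ for some $D$.

(ii) Given positive integers $w_1,\dots,w_{2q}$ with sum $2B$, it is NP-complete to decide whether $q$ of them sum to $B$ [5]. Put $\rho=5B$ and $z=(q-1)\rho+3B$. Let $C=\{1,\dots,2q\}$, with positive breakpoints $(2w_i,2w_i,\rho+w_i)$. Let $R$ contain one item, with positive breakpoints $(z,z+\rho,z+\rho)$ and $k_j=1$, and let $b=z+\rho$. The coefficient to be computed is $\Psi_C(z)/\rho$.

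For a feasible solution of (7) with $U=C$, define $H$ as in (9). Items outside $H$ have $t_i\lambda_i\le2w_i$, so

$$
|H|\rho+4B-w(H)\ge q\rho+3B .
$$

Hence either $|H|>q$, or $|H|=q$ and $w(H)\le B$. By (9) the objective value is at least $q\rho$ in the first case and at least $(q-1)\rho+3B-w(H)$ in the second. If $|H|=q$ and $w(H)=B$, the latter bound is attained by putting $H$ at the tops and all other items at index 1. So $\Psi_C(z)\le(q-1)\rho+2B$ exactly when the required $q$ numbers exist. ∎

## 5 Strength Without the Minimality Conditions

Theorem 1(a) requires only $\rho>0$. Let $K$ be the set of points in the product of simplices that satisfy all seeds with items of types I and II, over all choices of the $k_j$ with $\rho>0$. Then $P\subseteq K$, and these seeds imply (3) for $S^\ge$ and (4) for $S$.

A gap of 2 is known for knapsack cover inequalities [3], for linear costs with fixed charges [2], and for nondecreasing costs over the integers in a formulation with one variable per unit of size [4]. We obtain it in the SOS2 variables. The idea of rounding at $1/2$ is taken from [3,4].

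**Theorem 3** *Let $X\neq\emptyset$, and let $\tilde\lambda$ lie in the product of simplices. With a linear number of arithmetic operations one can find either a seed with items of types I and II that cuts off $\tilde\lambda$, or a point $\hat\lambda\in P$ with $\hat\lambda\le2\tilde\lambda$. Consequently, for every objective $d$, with $v^0=\sum_j\min_kd_j^k$,*

$$
\min_{\lambda\in X}d\lambda-v^0\ \le\ 2\Big(\min_{\lambda\in K}d\lambda-v^0\Big).
$$

**PROOF.** Let $k_j=\max\{k:\sum_{l\ge k}\tilde\lambda_j^l\ge1/2\}$. Put $\hat\lambda_j^k=2\tilde\lambda_j^k$ for $k>k_j$, and put the remaining mass on $k_j$. Then $\hat\lambda$ lies in the product of simplices and $\hat\lambda\le2\tilde\lambda$. If $\rho\le0$, all combinations of upper positions are feasible, so $\hat\lambda\in P$.

Let $\rho>0$. Give each item the available type with the smaller value of $c_j\tilde\lambda_j$. If this seed is violated, we return it. Otherwise we show that $\hat\lambda\in P$.

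Define a random position $\Lambda_j$ with mean $\hat\lambda_j$ by taking the unit vector at $k$ with probability $\hat\lambda_j^k$. For a long item, merge the two outcomes $m_j-1$ and $m_j$ into their conditional mean, which is also a position. Let $Y_j=\min\{t_j\Lambda_j,\rho\}\in[0,\rho]$.

If $j$ is not long, then $\mathbb EY_j=c_j\hat\lambda_j=2c_j\tilde\lambda_j$. If $j$ is long and $m=m_j$, then

$$
\mathbb EY_j=\sum_{k\le m-2}t_j^k\hat\lambda_j^k+\min\big\{t_j^{m-1}\hat\lambda_j^{m-1}+t_j^m\hat\lambda_j^m,\ \rho(\hat\lambda_j^{m-1}+\hat\lambda_j^m)\big\}+\rho\sum_{k>m}\hat\lambda_j^k .
$$

The first alternative gives the type I value at $\hat\lambda_j$. The second gives the type II value if $m\ge k_j+2$, and gives $\rho$ if $m=k_j+1$. So for every item, $\mathbb EY_j$ equals $2c_j\tilde\lambda_j$ or $\rho$.

If $\mathbb EY_j=\rho$ for some $j$, then $Y_j=\rho$ always, and every joint distribution of the $\Lambda_i$ is supported on $X$. Hence $\hat\lambda\in P$.

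Otherwise $\sum_j\mathbb EY_j\ge2\rho$. Represent the $\Lambda_j$ as step functions on $[0,1)$ and couple them one at a time. At step $j$, rearrange the first $j-1$ functions jointly so that $Y_1+\dots+Y_{j-1}$ is nondecreasing, and arrange $\Lambda_j$ so that $Y_j$ is nonincreasing. If a nondecreasing and a nonincreasing function each have oscillation at most $\rho$, so does their sum.

By induction, $\sum_jY_j$ has oscillation at most $\rho$. Its mean is at least $2\rho$, so it is at least $\rho$ everywhere. Thus $\Lambda\in X$ always, and $\hat\lambda=\mathbb E\Lambda\in P$.

For the last statement, subtract $\min_kd_j^k$ from the costs of each item $j$ to make them nonnegative, and apply the first statement to an optimal point of $K$. ∎

The factor 2 is best possible for these seeds, even if all their valid liftings are added. Consider $S^\ge$ with $b=n\ge2$, positive breakpoints $(n-1,n,n+1)$ and costs $(d_j^{-1},\dots,d_j^3)=(0,1,1,2,2)$. The optimum is 2. The point with $\lambda_j^1=1/(n-1)$ and all other mass on $\lambda_j^{-1}$ costs $n/(n-1)$.

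Any base with $\rho>0$ has either no item at index 1 and $\rho=n$, or one such item and $\rho=1$. Every other item has $c_j^1\ge\min\{n-1,\rho\}$, so the point satisfies the seed. The top of any item has coefficient $\rho$ and satisfies the row by itself, so every valid lifting has $\pi\le0$. The ratio is therefore at least $2-2/n$.

No constant factor holds for (3), even if $k_j=T$ is allowed. Take $T=1$ and $b=q\ge2$. Use $2q$ items of capacity 1 and fixed charge 1, and one item of capacity $q^2$ and fixed charge $q$, with no other costs. The optimum is $q$. Every inequality (3) has $|C|>q$, so the point with $\lambda_j^1=1/q$ and $\lambda_j^{-1}=1-1/q$ satisfies them all. It also satisfies the row, and it costs 3. The ratio is at least $(n-1)/6$.

## 6 Conclusions

The cover and flow cover inequalities of [11] can be lifted exactly, one item at a time and in closed form, under their original hypotheses. Under the conditions of Theorem 2, the facet-defining liftings are the vertices of an explicit product of polyhedra. Dropping the minimality conditions gives a family with integrality gap at most 2 for a single row and nonnegative costs.

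We have not treated seeds that come from knapsack inequalities other than covers, a further question raised in [11], or the facets of the model with an equality row. The effect of the new inequalities in branch-and-cut remains to be tested.
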